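# Anchoring Alone Does Not Accelerate: Lower Bounds for Anchored Gradient Methods for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, anchoring reduces the squared gradient norm of a convex-concave function at the rate $\mathcal O(1/t^2)$. For anchored gradient descent, the best known rate is $\mathcal O(1/k)$. We show that tuning cannot close this gap. First, for every $N$ we construct one smooth convex-concave function on which $N$ iterations leave a squared gradient norm of $\Omega(1/(N\log^2N))$. This holds for all nonnegative learning rates and all anchor rates in $[0,1]$, even if they are chosen with full knowledge of the function. Second, for schedules fixed in advance and independent of the horizon, we allow arbitrary real rates, remove the logarithm, and show that the optimal asymptotic constant is exactly $1$.

## 1 Introduction

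Anchoring stabilizes simultaneous gradient descent by pulling the iterates toward their starting point. Ryu, Yuan, and Yin [1] introduced it for minimax problems. They derived the rate $\mathcal O(1/t^2)$ on the squared gradient norm for the anchored ODE, and the rate $\mathcal O(1/k^{2-2p})$, $p\in(1/2,1)$, for a discretization. They remarked that discretization errors rule out a rate better than $\mathcal O(1/k)$, and supported this with numerical tests of their power-law schedules.

The rate $\mathcal O(1/k)$ has since been attained [2], and $\mathcal O(1/k^2)$ has been attained by combining anchoring with extragradient steps [3, 4]. It does not follow that the extra steps are needed. Irregular learning rates are known to accelerate plain gradient methods [5, 6], and anchoring offers a second sequence to tune. On quadratic problems, suitable anchor rates do give $\mathcal O(1/N^2)$ at a prescribed horizon $N$.

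This work shows that for **general** smooth convex-concave functions the barrier at $1/N$ is real, **however the rates are chosen**.

**Organization.** Section 2 presents a lower bound for rates that may depend on the horizon and on the function. Section 3 determines the optimal asymptotic constant for schedules fixed in advance. Each section includes a heuristic continuous-time calculation. The proofs, which do not rely on these calculations, are in the appendices.

**Contribution.** The **main contribution** is Theorem 1. It matches the upper bound of [2] up to a factor $\log^2N$, and it covers long steps, line searches, and adaptive or random rates. Theorems 2 and 3 give matching lower and upper bounds, including the constant, for horizon-free schedules. We know of no earlier lower bound for general anchoring schedules other than the $\Omega(1/N^2)$ bound that holds for all first-order methods [3].

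**Prior work.** Anchoring descends from Halpern's iteration [7]. The $\mathcal O(1/k)$ rate is due to Surina et al. [2]. Cai and Zheng [8] extend it to composite problems, and Chen [9] analyzes the method as Tikhonov regularization.

Golowich et al. [10, 11] prove $\Omega(1/k)$ lower bounds for extragradient and optimistic methods. Their arguments use affine operators and require time-invariant coefficients, so they do not apply to anchoring schedules. In convex minimization, recent lower bounds limit the acceleration available from step-size schedules [12, 13]. There the schedule is fixed first and the hard function is built for it. In Theorem 1 the function comes first.

## 2 Anchoring with arbitrary rates

Consider the game $\min_x\max_uL(x,u)$. Write $z=(x,u)$ and $G(z)=(\nabla_xL(z),-\nabla_uL(z))$. We assume

$$L\text{ is convex-concave and has a saddle point }z_\star,\tag{A0}$$

$$L\text{ is differentiable and }G\text{ is }R\text{-Lipschitz}.\tag{A1}$$

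*Anchored simultaneous gradient descent*, with learning rates $\alpha_k$ and anchor rates $\beta_k$, is

$$z_{k+1}=z_k-\alpha_kG(z_k)+\beta_k(z_0-z_k).\tag{SimGD-A}$$

### 2.1 Continuous-time illustration

The ODE $\dot z=-G(z)+\frac\gamma t(z_0-z)$ of [1] needs time of order $T$ to bring the gradient norm down to $1/T$. Covering this time with $N$ Euler steps requires steps of length $h\approx T/N$.

Suppose that $G$ acts on some plane as a rotation with frequency $\omega$, centered at the anchor. To first order in $h$, the component $y$ of the iterate in this plane satisfies

$$\frac d{dt}\log\|y\|=\frac{h\omega^2}2-\frac\gamma t .$$

A disturbance introduced at time $T/2$ is therefore magnified by about $\exp(\omega^2T^2/(4N))$. This suggests that $T$ cannot be much larger than $\sqrt N$.

### 2.2 Discrete-time lower bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $N\ge2$ and $R>0$, there are a $C^2$ function $L$ of $\mathcal O(N^3)$ variables, satisfying (A0) and (A1) with a unique saddle point $z_\star$, and a point $z_0\ne z_\star$, such that SimGD-A satisfies*

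$$\min_{k=0,\dots,N}\|G(z_k)\|^2\ \ge\ \frac{c\,R^2\|z_0-z_\star\|^2}{N\log^2N}$$

*for all $\alpha_0,\dots,\alpha_{N-1}\in[0,\infty)$ and all $\beta_0,\dots,\beta_{N-1}\in[0,1]$.*

The theorem concerns every point that can be reached in $N$ steps, so the rule that produces the rates is irrelevant. Reaching $\|G(z)\|\le\varepsilon R\|z_0-z_\star\|$ thus takes $\widetilde\Theta(\varepsilon^{-2})$ iterations with anchoring alone, compared with $\Theta(\varepsilon^{-1})$ when extragradient steps are added.

### 2.3 Difficulty with quadratic examples

The illustration overlooks that disturbances can cancel, and on quadratic problems they can be made to. Let $G(z)=Q(z-z_\star)$ with $Q$ monotone and $\|Q\|\le1$, and take $\alpha_k=1-\beta_k$. Then SimGD-A is Horner's rule: suitable $\beta_k\in[0,1]$ give $z_N-z_\star=P(z_0-z_\star)$ for any prescribed convex combination $P$ of $I,I-Q,\dots,(I-Q)^N$.

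The matrix

$$E=\tfrac34I+\tfrac14(I-Q)^2=I-\tfrac12Q+\tfrac14Q^2$$

is an extragradient step, so $\|E\|\le1$. For $N=2n-2$, the usual average $P=\frac1n\sum_{j<n}E^j$ satisfies

$$\|QP\|=\tfrac2n\|(I-Q/2)^{-1}(I-E^n)\|\le8/n .$$

Hence no quadratic function can prove Theorem 1.

Our function makes cancellation expensive. The saddle point lies at the end of a chain of length $T$. The progress along this chain is divided into short *windows*, and each window disturbs its own family of rotating planes. We show that $m$ visits to a window leave a disturbance of relative size at least $N^{-\mathcal O(m)}$. Short steps pass through too many windows for each to be visited often. Long steps pass through fewer windows, but magnify the disturbances more.

**Related prior work.** Tridiagonal chains are classical in lower bounds; see [14] for saddle problems. Chains that ignore small coordinates appear in [15, 16], and we build a convex-concave version of that device. Our bound on cancellation is analogous to the Turán–Nazarov inequality for exponential sums [17], but we prove it directly.

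## 3 Anchoring with a horizon-free schedule

Fix $R$ and an infinite sequence of real pairs $(\alpha_k,\beta_k)$, with no restriction on signs. Call this schedule *admissible* if it has some worst-case guarantee. That is, there are numbers $\varepsilon_k\to0$ such that $\|G(z_k)\|\le\varepsilon_k\|z_0-z_\star\|$ whenever (A0) and (A1) hold.

### 3.1 Continuous-time illustration

Let $D=\|z_0-z_\star\|$. To hold the iterate near $z_\star$, the gradient must offset the anchor, so $\beta D\lesssim\alpha\|G\|$. In a plane rotating with frequency $R$, each iteration then changes $\log\|y\|^2$ by about

$$\alpha^2R^2-2\beta\ \gtrsim\ -\frac{\|G\|^2}{R^2D^2}.$$

Treat $k$ as continuous and let $S(k)=\int_0^k\|G\|^2$. Since $\|G\|\ge R\|y\|$, we obtain $\dot S\gtrsim e^{-S/(R^2D^2)}$. Thus $S(k)$ should grow at least like $R^2D^2\log k$.

### 3.2 Discrete-time analysis

**Theorem 2.** *For every admissible schedule and every $\theta\in(0,1)$, there are a function $L$ of three variables, satisfying (A0) and (A1) with a unique saddle point $z_\star$, a point $z_0\ne z_\star$, and a constant $C$, such that*

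$$\sum_{k<N}\|G(z_k)\|^2\ge\theta R^2\|z_0-z_\star\|^2\log N-C\qquad\text{for all }N\ge1 .$$

*In particular, $\limsup_{k\to\infty}k\|G(z_k)\|^2\ge\theta R^2\|z_0-z_\star\|^2$.*

**Theorem 3.** *For $\gamma>1$, the schedule $\alpha_k=1/(R\sqrt{k+\gamma})$, $\beta_k=\gamma/(k+\gamma)$ is admissible. Under (A0) and (A1), it satisfies*

$$\sqrt k\,G(z_k)\to\gamma R\,(z_0-z_\star),$$

*where $z_\star$ is the saddle point nearest to $z_0$.*

Letting $\theta\uparrow1$ and $\gamma\downarrow1$ gives the exact constant.

**Corollary 1.** *With $z_\star$ the saddle point nearest to $z_0$,*

$$\inf_{\text{admissible schedules}}\ \ \sup_{L,\ z_0\ne z_\star}\ \ \limsup_{k\to\infty}\ \frac{k\,\|G(z_k)\|^2}{R^2\|z_0-z_\star\|^2}=1 .$$

**Related prior work.** The schedule of Theorem 3 is that of [2], where an $\mathcal O(1/k)$ bound is proved for $\gamma\ge2$. We reuse their recursion for successive differences. What we add is the range $\gamma>1$ and the exact limit. Asymptotic lower bounds for horizon-free methods in convex minimization appear in [18].

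## 4 Conclusion

Anchoring alone cannot carry the $\mathcal O(1/t^2)$ rate of its ODE over to discrete time, even with clairvoyant rates. We do not know whether the factor $\log^2N$ in Theorem 1 is necessary. That theorem also does not cover negative rates, different rates for the two players, or a moving anchor.

## Appendix A. Notation and preliminaries

We list the coordinates of $z$ in any convenient order. Let $\Sigma$ be the diagonal matrix with $+1$ on minimizing coordinates and $-1$ on maximizing ones, so that $G=\Sigma\nabla L$. We use the same symbol for its diagonal blocks. A $C^1$ function $L$ is convex-concave if and only if $G$ is monotone.

Multiplying $L$ by a positive constant and dividing every $\alpha_k$ by that constant leaves the iterates unchanged. It therefore suffices to prove each theorem for one value of $R$. We always take $z_0=0$, so that

$$z_{k+1}=(1-\beta_k)z_k-\alpha_kG(z_k).$$

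Write $t_+=\max\{t,0\}$ and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and let $\mathbf e_1$ be the first coordinate vector.

## Appendix B. Analysis of Theorem 1

**Proof outline.** Sections B.1–B.3 construct the chain, a smooth measure $\Phi$ of progress along it, and the function $L$. The nonlinear terms are written in normalized coordinates, so that very long steps cannot escape them. Lemma 5 shows that progress forces amplification in the rotating planes. Lemma 6 bounds the amplification after a window is left in terms of the number of visits to that window. The main proof counts the visits.

Throughout, $C$ denotes absolute constants, and $N$ exceeds a sufficiently large absolute constant $N_0$. For smaller $N$, use the function built for $N_0$ and decrease $c$. Without attempting to optimize, set

$$T=2\lceil1000\sqrt N\log N\rceil,\qquad\kappa=\frac{56\log N}T,$$

$$b=N^{-6},\qquad\mu=N^{-12},\qquad\delta=N^{-13},\qquad\eta=N^{-180},\qquad\epsilon=\frac b{4\sqrt T}.$$

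Then $T\le N$ and $2/N\le\kappa\le N^{-1/2}$. A further absolute constant $\omega\ge1$ is fixed in Lemma 5.

### B.1 A chain that ignores small coordinates

Fix a smooth function $\tau$ with $\tau(s)=s$ on $[-1,1]$ and $\tau=0$ outside $[-2,2]$. Define $\psi$ by $\psi''=\|\tau\|_\infty|\tau''|$ and $\psi(0)=\psi'(0)=0$, and let

$$f(s,t)=-\tau(s)\tau(t)+\psi(s)-\psi(t).$$

Then $f$ is $C^2$ and $f_{ss}\ge0\ge f_{tt}$. So $st+f(s,t)$ is convex-concave, and it vanishes on $[-1,1]^2$. Since $\tau$ and $\psi''$ have compact support, $\nabla f(p)$, $\nabla^2f(p)$ and $\nabla^2f(p)p$ are bounded for $p\in\mathbb R^2$.

For $v\in\mathbb R^T$, let the odd coordinates minimize and the even coordinates maximize. With the convention $v_0=v_{T+1}=0$, define

$$(Av)_l=(-1)^{l+1}(v_{l-1}+v_{l+1}),$$

$$F_0(v)=\delta^2\sum_{\substack{1\le l,l'\le T\\ l\text{ odd},\ |l-l'|=1}}f\Big(\frac{v_l}\delta,\frac{v_{l'}}\delta\Big),\qquad B(v)=Av+\Sigma\nabla F_0(v).$$

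The matrix $A$ is skew-symmetric and is the saddle operator of $\sum_lv_lv_{l+1}$. Solving forward for the even coordinates and backward for the odd ones shows that $A$ is invertible and that $A^{-1}$ has entries in $\{0,\pm1\}$. Hence $\|A^{-1}\|\le T$, and each row of $A^{-1}$ has norm at most $\sqrt T$. The vector $A^{-1}\mathbf e_1$ has even coordinates $\pm1$ and odd coordinates $0$.

Write $\langle v,v'\rangle_\kappa=\sum_le^{2\kappa l}v_lv'_l$, with norm $\|\cdot\|_\kappa$.

**Lemma 1.** *With $C$ depending only on $f$:*

*(a) $B$ is monotone and $C$-Lipschitz, and $|B_l(v)|\le C\max_{|l'-l|\le1}(|v_{l'}|-\delta)_+$.*

*(b) $\|B(v)\|_\kappa\le C\|v\|_\kappa$ and $\langle B(v),v\rangle_\kappa\ge-C\kappa\|v\|_\kappa^2$.*

*(c) If $\|v\|\le1$, then $|F_0(v)|$, $\|\nabla F_0(v)\|$ and $\|\nabla^2F_0(v)v\|$ are at most $C\delta\sqrt T$.*

*Proof.* We have $B=\sum_{l<T}B^{(l)}$, where $B^{(l)}$ is the saddle operator of a rescaled copy of $st+f(s,t)$ in the coordinates $l$ and $l+1$. Each $B^{(l)}$ is monotone, is $C$-Lipschitz, and vanishes on $[-\delta,\delta]^2$. This gives (a) and the first part of (b). Since $\langle B^{(l)}(v),v\rangle\ge0$,

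$$\langle B^{(l)}(v),v\rangle_\kappa\ge e^{2\kappa l}(e^{2\kappa}-1)B^{(l)}_{l+1}(v)\,v_{l+1}\ge-C\kappa e^{2\kappa l}(v_l^2+v_{l+1}^2).$$

Summing over $l$ completes (b). For (c), each coordinate of $\nabla F_0(v)$ and of $\nabla^2F_0(v)v$ is at most $C\delta$ in absolute value, and $F_0(0)=0$. ∎

### B.2 Measuring progress

For $v\in\mathbb R^T$, define

$$Y(v)=\min\Big\{p\ge0:\ |v_l|\le\tfrac\delta9\big(e^{p-l}+e^{p/T}\big)\text{ for all }l\Big\},\qquad X(v)=\log\max\{1,\|v\|_\kappa\}.$$

Informally, $Y(v)$ is the position of the front in the chain. Note that $Y(0)=0$.

**Lemma 2.** *Let $\|v\|\le1$.*

*(a) $0\le X(v)\le56\log N$ and $Y(v)\le2T$.*

*(b) If $Y(v)\le p\le2T$, then $(|v_l|-\delta)_+\le\frac\delta9e^{p-l}$ for all $l$.*

*(c) If $Y(v)\ge T/3$, then $\|v\|_\kappa\ge1$.*

*Proof.* Part (a) follows from $e^{\kappa T}=N^{56}$ and $\frac\delta9e^T\ge1$. Part (b) follows from $e^2<9$. In (c), one of the constraints defining $Y(v)$ is tight, say the $l$-th. Then $|v_l|\ge\delta/9$, and $|v_l|\le1$ forces $l\ge Y(v)-\log(9/\delta)\ge T/4$. So $\|v\|_\kappa\ge N^{14}\delta/9\ge1$. ∎

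The right-hand sides in the definition of $Y$ have derivative at least $\delta/(9T)$ in $p$, so $Y$ is $(9T/\delta)$-Lipschitz. The function $X$ is $N^{56}$-Lipschitz. Hence $Y-X$ is $N^{57}$-Lipschitz on $\mathbb R^T$. Let

$$\Phi(v)=\mathbb E\,(Y-X)(v+N^{-60}\xi),$$

where $\xi$ is a standard Gaussian vector. Then $\Phi$ is smooth and

$$|\Phi-(Y-X)|\le N^{-2},\qquad\|\nabla\Phi\|\le N^{57},\qquad\|\nabla^2\Phi\|\le N^{117}.\tag{1}$$

The last bound follows from $\nabla^2\Phi(v)=N^{60}\,\mathbb E[\nabla(Y-X)(v+N^{-60}\xi)\,\xi^\top]$.

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. The *windows* are

$$\phi_j(v)=\phi(N\Phi(v)-j),\qquad j=0,\dots,3NT .$$

At most three of them are nonzero at any point.

### B.3 The hard function

For each window $j$, introduce variables $y_{j,1},\dots,y_{j,N}\in\mathbb R^2$. In each of these planes the first coordinate minimizes and the second maximizes. Define the constants $y_{j,0}=(1,0)$ and $y_{j,N+1}=0$. For $w=(v,y)$, let

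$$F_1(w)=\eta\sum_j\phi_j(v)\sum_{i=1}^N\langle y_{j,i-1},y_{j,i}\rangle,\qquad F(w)=F_0(v)+F_1(w).$$

On the unit ball, each inner sum and its first two derivatives are bounded by an absolute constant. By (1), on the unit ball,

$$|F_1|,\ \|\nabla F_1\|,\ \|\nabla^2F_1\|\ \le\ C\eta N^{118}\le N^{-60}.\tag{2}$$

Let $\mathcal A=\operatorname{diag}(A,\omega J,\dots,\omega J)$. This matrix is skew-symmetric, $\Sigma\mathcal A$ is symmetric, and $\|\mathcal A^{-1}\|\le T$. To a point $z$ we associate

$$r=\sqrt{1+\|z\|^2},\qquad w=(v,y)=z/r .$$

From now on $v$ and $y$ are the blocks of this *normalized* point, which always satisfies $\|w\|<1$. The hard function is

$$L(z)=\tfrac12\langle\Sigma\mathcal Az,z\rangle-b\langle\mathbf e_1,z\rangle+\tfrac\mu2\langle\Sigma z,z\rangle+r^2F(z/r).$$

It is $C^2$ and has $\mathcal O(N^3)$ variables.

Put $\chi(w)=2F(w)-\langle w,\nabla F(w)\rangle$, so that $\nabla\chi=\nabla F-(\nabla^2F)w$. Using $\nabla r=w$ and $Dw=(I-ww^\top)/r$, we find

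$$\nabla_z[r^2F(z/r)]=r\,(\nabla F+\chi w),$$

$$\nabla_z^2[r^2F(z/r)]=\nabla^2F+\chi I+\nabla\chi\,w^\top+w\nabla\chi^\top-\langle\nabla\chi,w\rangle ww^\top,\tag{3}$$

where $F$, $\chi$ and their derivatives on the right are evaluated at $w$. By Lemma 1(c) and (2), the quantities $\|\nabla F\|$, $|\chi|$ and $\|\nabla\chi\|$ are at most $C\mu/\sqrt N$. Therefore

$$\frac{G(z)}r=\mathcal Aw+\Sigma\nabla F(w)+Mw-\frac br\mathbf e_1,\tag{4}$$

where $M=\mu I+\chi(w)\Sigma$ is diagonal with $\|M\|\le2\mu$. Moreover,

$$\|G(z)-\mathcal Az+b\mathbf e_1\|\le2\mu r.\tag{5}$$

**Lemma 3.** *The operator $G$ is strongly monotone and $C$-Lipschitz. Its unique zero satisfies $0<\|z_\star\|\le b\sqrt T$. If $\|G(z)\|\le\epsilon$, then $Y(v)\ge T$.*

*Proof.* By (2) and (3), the Jacobian of $G$ is within $C\mu/\sqrt N\le\mu/2$ of

$$\operatorname{diag}(DB(v),\omega J,\dots,\omega J)+\mu I .$$

Lemma 1(a) now gives the first claim, and with it the existence of a unique zero.

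Suppose $\|G(z)\|\le\epsilon$. By (5), $\|z\|\le T(2b+2\mu(1+\|z\|))$. So $\|z\|\le1$ and $r\le2$. Applying (5) again gives

$$\|\mathcal Az-b\mathbf e_1\|\le\|G(z)\|+4\mu\le2\epsilon .$$

The $T$-th coordinate of $z$ is thus within $2\epsilon\sqrt T=b/2$ of $\pm b$. Hence $|v_T|\ge b/4\ge2\delta$, and Lemma 2(b) gives $Y(v)\ge T$. In particular $z_\star\ne0$. For $z=z_\star$, the first inequality in the last display gives $\|z_\star\|\le b\sqrt{T/2}+4\mu T\le b\sqrt T$. ∎

### B.4 Estimates along a trajectory

Fix arbitrary rates $\alpha_k\ge0$ and $\beta_k\in[0,1]$. We will show that

$$\|G(z_k)\|>\epsilon\qquad\text{for all }k\le N.\tag{6}$$

Since $\epsilon\ge\|z_\star\|/(4T)$ and $G$ is $C$-Lipschitz, this proves Theorem 1.

**For the rest of Appendix B, suppose that (6) fails, and let $n\le N$ be the first index with $\|G(z_n)\|\le\epsilon$.** Write $w^k=(v^k,y^k)=z_k/r_k$. Then

$$w^{k+1}=a_kw^k-h_k\frac{G(z_k)}{r_k},\qquad a_k=\frac{(1-\beta_k)r_k}{r_{k+1}}\ge0,\qquad h_k=\frac{\alpha_kr_k}{r_{k+1}}\ge0.\tag{7}$$

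**Lemma 4.** *For $k<n$, we have $a_k\le1+N^{-4}$ and $h_k\le N^7$.*

*Proof.* If $\|z_k\|\le N^{-2}$, then $a_k\le r_k\le1+N^{-4}$. Also $\|G(z_k)\|/r_k\ge\epsilon/2$, because $k<n$.

If $\|z_k\|>N^{-2}$, then (5) gives $\|G(z_k)-\mathcal Az_k\|\le2N^{-4}\|z_k\|$. Since $\|\mathcal Az_k\|\ge\|z_k\|/N$, we get $\|G(z_k)\|\ge\|z_k\|/(2N)$, and again $\|G(z_k)\|/r_k\ge\epsilon/2$. Since $\mathcal Az_k\perp z_k$, the cosine of the angle between $G(z_k)$ and $z_k$ is at most $4N^{-3}$ in absolute value. Taking the component of $z_{k+1}$ orthogonal to $G(z_k)$ gives

$$\|z_{k+1}\|^2\ge(1-16N^{-6})(1-\beta_k)^2\|z_k\|^2 .$$

The factor on the right is at most $1$, so the same inequality holds between $r_{k+1}^2$ and $r_k^2$. Thus $a_k\le1+N^{-4}$.

In both cases, (7) gives $h_k\epsilon/2\le1+a_k\le3$, so $h_k\le N^7$. ∎

Define

$$\rho_k=\sqrt{a_k^2+\omega^2h_k^2},\qquad\Delta_k=\Phi(v^{k+1})-\Phi(v^k).$$

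If $v^{k+1}\neq0$, then $\rho_k>0$, and we also define

$$s_k=\frac{\omega h_k}{\rho_k}\in[0,1],\qquad\Gamma_k=\log\rho_k-X(v^{k+1})+X(v^k)+\kappa^2 .$$

The number $\Gamma_k$ measures how much faster the planes grow than the chain does.

**Lemma 5.** *Let $\omega$ be a sufficiently large absolute constant. Let $k<n$ and $Y(v^{k+1})\ge T/3$. Then*

*(a) $Y(v^{k+1})\le\max\{Y(v^k),T/3\}+\log(a_k+\omega h_k)+N^{-2}$.*

*If also $Y(v^k)\ge T/3$, then*

*(b) $\Gamma_k\ge0$ and $\Delta_k\le\min\{64\log N,\ \Gamma_k+2\sqrt{\Gamma_k}\}$;*

*(c) $\Delta_k\ge2/N$ implies $s_k\ge1/(2N)$.*

*Proof.* Drop the index $k$ and write $v^+=v^{k+1}$. By (4) and (7),

$$v^+=av-h\zeta,\qquad\zeta=B(v)+Mv+\Sigma\nabla_vF_1(w)-\frac br\mathbf e_1 .$$

The constants $C_1$ and $C_2$ below depend only on $f$. We take $\omega=\max\{1,C_1,2C_2\}$.

(a) Let $p=\max\{Y(v),T/3\}\le2T$. We have $b\le\frac\delta9e^{p-1}$ and $\|\nabla F_1\|\le\mu\delta/9$. Together with Lemmas 1(a) and 2(b), this gives

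$$|\zeta_l|\le\tfrac\delta9\big(C_1e^{p-l}+3\mu e^{p/T}\big).$$

Let $\vartheta=a+\omega h>0$. By Lemma 4,

$$a+3\mu h\le\min\{\vartheta,\,1+2N^{-4}\}\le(1+2N^{-4})\vartheta^{1/T}.$$

Therefore, with $p'=p+\log\vartheta+N^{-2}$,

$$|v_l^+|\le\tfrac\delta9\big(\vartheta e^{p-l}+(a+3\mu h)e^{p/T}\big)\le\tfrac\delta9\big(e^{p'-l}+e^{p'/T}\big).$$

So $Y(v^+)\le\max\{0,p'\}$. Since $Y(v^+)>0$, (a) follows.

(b) By Lemma 2(c), both $\|v\|_\kappa$ and $\|v^+\|_\kappa$ are at least $1$. Thus

$$\Lambda:=X(v^+)-X(v)=\log\big(\|v^+\|_\kappa/\|v\|_\kappa\big).$$

By (2), $\|\zeta-B(v)\|_\kappa\le2\mu\|v\|_\kappa+N^{-4}+3b\le\kappa\|v\|_\kappa$. Lemma 1(b) then gives

$$\|\zeta\|_\kappa\le C_2\|v\|_\kappa,\qquad\langle\zeta,v\rangle_\kappa\ge-C_2\kappa\|v\|_\kappa^2.\tag{8}$$

Using $a,h\ge0$ and Young's inequality,

$$e^{2\Lambda}\le a^2+2C_2\kappa ah+C_2^2h^2\le(1+\kappa^2)\Big(a^2+\frac{\omega^2h^2}2\Big)=(1+\kappa^2)\rho^2\Big(1-\frac{s^2}2\Big).$$

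Taking logarithms gives $\Gamma\ge s^2/4$. Next, (a) and (1) give

$$\Delta\le\log(a+\omega h)-\Lambda+3N^{-2}.\tag{9}$$

Since $a+\omega h\le\rho(1+s)$ and $3N^{-2}\le\kappa^2$, we obtain $\Delta\le\Gamma+s\le\Gamma+2\sqrt\Gamma$. Since $a+\omega h\le2+\omega N^7$ and $-\Lambda\le56\log N$, we also obtain $\Delta\le64\log N$.

(c) By (8), $e^\Lambda\ge a-\omega h$. If $s<1/(2N)$, then $\omega h\le0.6\,a/N$, and (9) gives

$$\Delta\le\log\frac{a+\omega h}{a-\omega h}+3N^{-2}<\frac2N.\qquad∎$$

The next lemma limits cancellation. Call step $l$ a *visit* to window $j$ if $\phi_j(v^l)\ne0$.

**Lemma 6.** *Suppose that step $k$ is the last visit to window $j$ among the steps $0,\dots,n-1$, that $\phi_j(v^k)=1$, and that $s_k\ge1/(2N)$. Let $m$ be the number of visits to this window among those steps. Then*

$$\prod_{l=k}^{n-1}\rho_l\le N^{182m}.$$

*Proof.* Drop the index $j$. By (4) and (7), for $1\le i\le N$,

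$$y_i^{l+1}=U_ly_i^l-h_l\eta\,\phi_j(v^l)\,\Sigma\,(y^l_{i-1}+y^l_{i+1}),\qquad U_l=a_lI-h_l\omega J-h_lM_l,$$

where $M_l$ is the $2\times2$ block of $M$ at $w^l$. The matrix $a_lI-h_l\omega J$ is $\rho_l$ times a rotation, and $h_l\le\rho_l$. So the singular values of $U_l$ lie between $(1-2\mu)\rho_l$ and $2\rho_l$.

Initially $y_i=0$ for all $i\ge1$. The largest index $i$ with $y_i\ne0$ increases only at a visit, and then by at most one. There are $m-1$ visits before step $k$, so $y_i^k=0$ for all $i\ge m$.

Let

$$q=\frac{h_k\eta}{8\rho_k}=\frac{s_k\eta}{8\omega}\in[N^{-182},\tfrac12],$$

and choose $i\ge0$ to maximize $\|y_i^k\|/q^i$. Since the constant $y_0$ has norm $1$, we have $i\le m-1\le N-1$ and $\|y_i^k\|\ge q^{m-1}$. By maximality, $\|y^k_{i+1}\|\le q\|y^k_i\|$ and $\|y^k_{i+2}\|\le\frac14\|y^k_i\|$. Hence

$$\|y^{k+1}_{i+1}\|\ge\big(\tfrac34h_k\eta-2\rho_kq\big)\|y_i^k\|=4\rho_kq\|y_i^k\|\ge4\rho_kq^m .$$

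There are no later visits, so

$$1>\|y^n_{i+1}\|\ge4q^m(1-2\mu)^N\prod_{l=k}^{n-1}\rho_l\ge q^m\prod_{l=k}^{n-1}\rho_l.\qquad∎$$

### B.5 Proof of Theorem 1

**Main proof.** We have $Y(v^0)=0$, and $Y(v^n)\ge T$ by Lemma 3. Let $k_0\ge1$ be the smallest index such that $Y(v^k)\ge T/3$ for all $k_0\le k\le n$. Write $\Phi_k=\Phi(v^k)$. Lemmas 4 and 5(a), applied to step $k_0-1$, give $Y(v^{k_0})\le T/3+8\log N$. By (1) and Lemma 2(a),

$$\Phi_n-\Phi_{k_0}\ge\tfrac23T-64\log N-2\ge\tfrac12T+2 .$$

For $k_0\le k<n$, define

$$d_k=\Big(\min_{k<l\le n}\Phi_l-\Phi_k\Big)_+ .$$

These are the increments of $k\mapsto\min_{k\le l\le n}\Phi_l$, so their sum is at least $\Phi_n-\Phi_{k_0}$. Let $k_1<\dots<k_\nu$ be the indices in $[k_0,n)$ with $d_k\ge2/N$. The other indices contribute at most $2$ to the sum, and $d_{k_i}\le\Delta_{k_i}$. Therefore

$$\frac T2\le\sum_{i=1}^\nu\Delta_{k_i}.\tag{10}$$

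Let $j_i=\lfloor N\Phi_{k_i}\rfloor$, which lies in $[0,3NT]$ by (1) and Lemma 2(a). Then $\phi_{j_i}(v^{k_i})=1$. For $k_i<l\le n$ we have $N\Phi_l\ge j_i+2$. So step $k_i$ is the last visit to window $j_i$, and the windows $j_1,\dots,j_\nu$ are distinct. Let $m_i$ be the number of visits to window $j_i$. Each step visits at most three windows, so

$$\sum_im_i\le3N .$$

By Lemma 5(c), $s_{k_i}\ge1/(2N)$, so Lemma 6 applies. The $X$ terms in $\Gamma_l$ telescope, and we get

$$\sum_{l=k_i}^{n-1}\Gamma_l\le182\,m_i\log N+56\log N+N\kappa^2\le240\,m_i\log N .$$

All terms on the left are nonnegative, and $\Gamma_{k_i}$ occurs in the first $i$ of these $\nu$ sums. Adding the sums gives

$$\sum_{i=1}^\nu i\,\Gamma_{k_i}\le720\,N\log N.\tag{11}$$

In (10), apply the first bound of Lemma 5(b) when $i\le\sqrt N$, and the second bound otherwise. By (11) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\frac T2&\le64\sqrt N\log N+\frac1{\sqrt N}\sum_ii\,\Gamma_{k_i}+2\Big(\sum_ii\,\Gamma_{k_i}\Big)^{1/2}\Big(\sum_{i\le N}\frac1i\Big)^{1/2}\\&\le(64+720+76)\sqrt N\log N .\end{aligned}$$

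This contradicts $T/2\ge1000\sqrt N\log N$. Hence (6) holds. ∎

## Appendix C. Analysis of Theorem 2

**Proof outline.** We place a nonzero disturbance in a rotating plane. We then show that it can decay only as fast as the accumulated squared gradient norm permits.

**Creating a disturbance.** Let $R=1$. Fix a convex $C^2$ function $\varphi$ with bounded $\varphi''$, with $\varphi'(0)=-1$, and with $\varphi=0$ on $[\frac12,\infty)$. Consider

$$L(s,x,u)=\tfrac14(s-1)^2+\omega xu+\sigma\varphi(s+x),$$

where $(s,x)$ minimizes, $u$ maximizes, $\omega\in(\frac12,1)$, and $\sigma\ge0$. This function is convex-concave and has the saddle point $z_\star=(1,0,0)$.

For $\sigma=0$, the operator $G$ is affine with singular values $\frac12,\omega,\omega$. So for all sufficiently small $\sigma$, depending on $\omega$, the operator $G$ is $1$-Lipschitz and $\|G(z)\|\ge\frac14\|z-z_\star\|$. Admissibility then gives $\|z_k-z_\star\|\le4\varepsilon_k$. Hence there is an index $k_0$, **independent of $\omega$ and $\sigma$**, such that $\|z_k-z_\star\|\le\frac14$ for $k\ge k_0$. For these $k$ we have $\varphi'(s_k+x_k)=0$.

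The complex number $y_k=x_k+\mathrm iu_k$ satisfies

$$y_{k+1}=(1-\beta_k+\mathrm i\omega\alpha_k)y_k-\sigma\alpha_k\varphi'(s_k+x_k).$$

When $\sigma=0$, we have $y_k=0$, and the first coordinate $s_k=\bar s_k$ does not depend on $\omega$. By continuity, as $\sigma\downarrow0$,

$$\frac{y_{k_0}}\sigma\to P(\omega)=-\sum_{k<k_0}\alpha_k\varphi'(\bar s_k)\prod_{k<l<k_0}(1-\beta_l+\mathrm i\omega\alpha_l).$$

We claim that the polynomial $P$ is not identically zero. Let $l_0<k_0$ be the last index with $(\alpha_{l_0},\beta_{l_0})=(0,1)$, and put $l_0=-1$ if there is none. Let $k_1>l_0$ be the first index with $\alpha_{k_1}\ne0$. Since $\bar s_{k_0}\ne0$, such an index exists and $k_1<k_0$. All terms with $k<k_1$ vanish. Since $\bar s_{k_1}=0$, the term $k=k_1$ is a nonzero polynomial, whose degree is the number of $l\in(k_1,k_0)$ with $\alpha_l\ne0$. Every later nonzero term has smaller degree. This proves the claim.

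Choose $\omega$ with $\omega^2>\theta$ and $P(\omega)\ne0$. Then choose $\sigma>0$ small enough that $y_{k_0}\ne0$.

**Main proof.** Write $g_k=G(z_k)$, $S_k=\sum_{l<k}\|g_l\|^2$ and $\rho_k^2=(1-\beta_k)^2+\omega^2\alpha_k^2$. For $k\ge k_0$ we have $|y_{k+1}|^2=\rho_k^2|y_k|^2$. By the Cauchy–Schwarz inequality,

$$0<\|z_{k+1}\|^2\le\rho_k^2\big(\|z_k\|^2+\|g_k\|^2/\omega^2\big).$$

Dividing these two relations gives

$$\frac{|y_{k+1}|^2}{\|z_{k+1}\|^2}\ge\frac{|y_k|^2}{\|z_k\|^2}\exp\Big(-\frac{\|g_k\|^2}{\omega^2\|z_k\|^2}\Big).$$

Since $\|z_k\|\to1$, we have $\omega^2\|z_k\|^2\ge\theta$ for all large $k$. Consequently there is $c_0>0$ with

$$\|g_k\|^2\ge\omega^2|y_k|^2\ge c_0e^{-S_k/\theta}\qquad\text{for all }k\ge k_0 .$$

Then $e^{S_{k+1}/\theta}-e^{S_k/\theta}\ge e^{S_k/\theta}\|g_k\|^2/\theta\ge c_0/\theta$. Summing over $k$ gives $S_N\ge\theta\log N-C$. If $\limsup_kk\|g_k\|^2$ were smaller than $\theta$, summation would contradict this bound. ∎

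## Appendix D. Analysis of Theorem 3

**Proof outline.** We show that $z_{k+1}-z_k=\mathcal O(1/k)$, following [2]. We then prove $z_k\to z_\star$ by the standard argument for Halpern iterations [19], and use this convergence to improve $\mathcal O(1/k)$ to $o(1/k)$.

**Preliminaries.** Let $R=1$, $D=\|z_\star\|$, $g_k=G(z_k)$ and $d_k=z_{k+1}-z_k$. For $\lambda,\alpha\ge0$, monotonicity and (A1) give

$$\|\lambda(z-z')-\alpha(G(z)-G(z'))\|^2\le(\lambda^2+\alpha^2)\|z-z'\|^2.\tag{12}$$

We use the following standard fact. If $c>0$ and $V_{k+1}\le(1-c/k)V_k+t_k/k$ for all large $k$, then

$$\limsup_kV_k\le\frac1c\limsup_kt_k.\tag{13}$$

To see this, subtract $t/c$ from both sides, for any $t>\limsup_kt_k$, and iterate.

**Main proof.** We have

$$z_{k+1}-z_\star=\big[(1-\beta_k)(z_k-z_\star)-\alpha_kg_k\big]-\beta_kz_\star,\tag{14}$$

and $(1-\beta_k)^2+\alpha_k^2=1-(2\gamma-1)/k+\mathcal O(k^{-2})$. The triangle inequality, (12) and (13) give $\|z_k-z_\star\|\le C_\gamma D$. The constant depends only on $\gamma$, because the coefficients of the scalar recursion do.

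For $k\ge1$, combining two successive updates gives

$$d_k=\big[\lambda_kd_{k-1}-\alpha_k(g_k-g_{k-1})\big]+\nu_kz_{k-1},\tag{15}$$

where $\lambda_k=\alpha_k/\alpha_{k-1}-\beta_k\ge0$ and $\nu_k=\beta_{k-1}\alpha_k/\alpha_{k-1}-\beta_k$. Taylor expansion gives

$$\lambda_k^2+\alpha_k^2=1-\frac{2\gamma}k+\mathcal O(k^{-2}),\qquad\nu_k=\frac\gamma{2k^2}+\mathcal O(k^{-3}).$$

By (12), for $k\ge2$,

$$k\|d_k\|\le\Big(1-\frac{\gamma-1}k+\mathcal O(k^{-2})\Big)(k-1)\|d_{k-1}\|+\frac{C_\gamma D}k .$$

Since $\gamma>1$, it follows that $\|d_k\|\le C_\gamma D/k$. As $g_k=-(d_k+\beta_kz_k)/\alpha_k$, we get $\|g_k\|\le C_\gamma D/\sqrt k$. So the schedule is admissible.

Every cluster point of $z_k$ is therefore a saddle point. Since $z_\star$ is the projection of $0$ onto the closed convex set of saddle points, $\limsup_k\langle-z_\star,z_{k+1}-z_\star\rangle\le0$. Applying the inequality $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ to (14) gives, for large $k$,

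$$\|z_{k+1}-z_\star\|^2\le\Big(1-\frac1k\Big)\|z_k-z_\star\|^2+2\beta_k\langle-z_\star,z_{k+1}-z_\star\rangle .$$

By (13), $z_k\to z_\star$.

Now apply the same inequality to (15). Since $2\langle z_{k-1},d_k\rangle=\|z_{k+1}\|^2-\|z_k\|^2+\mathcal O(k^{-2})$, we obtain

$$k^2\|d_k\|^2\le\Big(1-\frac{2(\gamma-1)}k\Big)(k-1)^2\|d_{k-1}\|^2+\frac\gamma2\big(\|z_{k+1}\|^2-\|z_k\|^2\big)+\mathcal O(k^{-2}).$$

Let $V_k=k^2\|d_k\|^2-\frac\gamma2(\|z_{k+1}\|^2-D^2)$. Because $\|z_k\|\to D$,

$$V_k\le\Big(1-\frac{2(\gamma-1)}k\Big)V_{k-1}+o(1/k).$$

By (13), $\limsup_kV_k\le0$, and hence $kd_k\to0$. We conclude that

$$\sqrt k\,g_k=-\sqrt{k(k+\gamma)}\,(d_k+\beta_kz_k)\to-\gamma z_\star=\gamma(z_0-z_\star).\qquad∎$$
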